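\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbI}{\mathbb{I}}

\begin{document}

\title{Privacy Implies Stability Without a Grid:\\ A Short Proof for Quantum Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dasgupta, Warsi and Hayashi bounded the Holevo information between a dataset and the output of a permutation-invariant, $(\eps,\delta)$-differentially private quantum learning algorithm. Their proof combines a grid covering of the types, a smoothing lemma for the max-relative entropy, and a reverse Pinsker inequality. We give a proof that needs none of these. One count of types compares every output with the average of all outputs, and the theorem follows on applying this comparison to rank-one tests.

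The theorem contains an unspecified constant $m\in(0,1]$. Integrating the same comparison shows that $m=1$ is always valid. In fact, for $n$ samples from an alphabet of size $d$ and $\eps\ge1/n$, the information is at most $(d-1)\ln\bigl(ne(\eps+2\delta)\bigr)$, with no assumption on supports or on the size of $\delta$. Beyond calculus, the proofs use only the nonnegativity of relative entropy and the operator monotonicity of the logarithm.
\end{abstract}

\section{Introduction}

A learning algorithm cannot overfit much if its output says little about its training data. Xu and Raginsky \cite{XR} quantified this with mutual information. Differential privacy, classical \cite{DMNS} or quantum \cite{ZY}, is a constraint of a different kind, since it compares only two neighboring datasets under one test at a time. To obtain stability from privacy, one must turn these local comparisons into a bound on the information about the whole dataset.

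For classical permutation-invariant algorithms with pure privacy, Rodr\'iguez-G\'alvez, Bassi and Skoglund \cite{RGBS} did so by covering the types with a grid. Liu, Shiu, Wang and G\"und\"uz \cite{LSWG} later refined the estimates. Dasgupta, Warsi and Hayashi carried the grid argument over to quantum outputs and approximate privacy. Their main result \cite[Theorem~4]{DWH} is the subject of this paper. Its proof compares each output with the output at a nearby grid point. When $\delta>0$, privacy alone does not bound the relative entropy between those two states, so one state is smoothed and the error is estimated separately.

We instead compare each output with the uniform mixture over \emph{all} types. Both \cite{RGBS} and \cite{DWH} consider this mixture, but they keep only one of its terms, which yields a bound that ignores privacy. Yet a test that accepts one output must also accept the outputs of many nearby types. Adding up their contributions gives Lemma~\ref{lem:count}, and the theorem follows from it in a few lines. Summing group-privacy inequalities is an old idea, familiar from packing arguments \cite{HT}. The closest use we know is \cite[Lemma~3 and Remark~2]{LSWG}, for classical pure privacy, where the sum is taken over a grid and two of its terms are kept.

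The theorem in \cite{DWH} is stated for some constant $m\in(0,1]$. The few lines just mentioned prove it with $m$ equal to the least nonzero eigenvalue of the outputs. To cover every reading of the statement, we also deduce it from Lemma~\ref{lem:count} with $m=1$, the strongest choice. This takes one integration, in which the derivative of the operator logarithm serves as a test. That device comes from Audenaert's work on the skew divergence \cite{Aud}; see also \cite{BT}.

Sections~\ref{sec:not} and~\ref{sec:frame} give the notation and the model, and Section~\ref{sec:main} states the results. The proofs, followed by a comparison with earlier arguments, are in the appendices.

\section{Notations}\label{sec:not}

Hilbert spaces are finite-dimensional, as in \cite{DWH}. A \emph{test} is an operator $\Lambda$ with $0\preceq\Lambda\preceq\bbI$. We write $x_+=\max\{x,0\}$. The relative entropy of two states is $D(\rho\|\omega)=\tr[\rho(\ln\rho-\ln\omega)]\ge0$. The logarithm is operator monotone \cite[Chapter~V]{Bhatia}: $0\prec A\preceq A'$ implies $\ln A\preceq\ln A'$. Hence, for a state $\rho$ and $A\succ0$,
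\begin{equation}\label{eq:mono}
\rho\preceq A\quad\Longrightarrow\quad\tr[\rho\ln\rho]\le\tr[\rho\ln A].
\end{equation}
(For singular $\rho$, add $c\bbI$ to both operators and let $c\downarrow0$.)

\paragraph{Method of Types}
Let $\cZ$ be an alphabet of size $d$, and put $k=d-1$. We assume $d\ge2$, since for $d=1$ there is only one dataset and the information is zero. The \emph{type} of $s\in\cZ^n$ is its vector of letter counts. The set $T^n$ of types has $\binom{n+k}{k}$ elements. The distance between types $f$ and $a$ is $\Delta(f,a)=\frac12\|f-a\|_1$, and types at distance $1$ are \emph{neighbors}. Replacing one surplus letter at a time leads from $f$ to $a$ in $\Delta(f,a)$ steps between neighbors.

\section{The Framework for Private Quantum Learning}\label{sec:frame}

\subsection{Learning Setup and Stability}

A dataset $S\in\cZ^n$ has an arbitrary distribution $P_S$. On input $s$, encoded as $\rho_s$, the algorithm $\cN$ releases a state $\sigma_s=\cN^{(s)}(\rho_s)$ on $B=WB'$. Here $W$ is the classical hypothesis and $B'$ is a residual quantum system. As in \cite[Theorem~4]{DWH}, there is no separate testing system. Stability is measured by
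\[
I[S;WB']=\sum_sP_S(s)D(\sigma_s\|\sigma^B),\qquad \sigma^B=\sum_sP_S(s)\sigma_s .
\]
If the support of a state $\omega$ contains that of every $\sigma_s$, expanding the logarithms gives the standard bound
\begin{equation}\label{eq:radius}
I[S;WB']=\sum_sP_S(s)D(\sigma_s\|\omega)-D(\sigma^B\|\omega)\le\max_sD(\sigma_s\|\omega).
\end{equation}

\subsection{One-Neighbor $(\eps,\delta)$-DP}

\begin{definition}[following \cite{DWH}]\label{def:dp}
Let $\eps>0$ and $\delta\ge0$. The algorithm $\cN$ is \emph{$1$-neighbor $(\eps,\delta)$-DP} if it has the following two properties.
\begin{enumerate}
\item \textbf{Permutation invariance:} $\sigma_s$ depends only on the type $f$ of $s$. We denote it by $\sigma_f$.
\item \textbf{Privacy:} for every ordered pair of neighbors $f,a$ and every test $\Lambda$,
\begin{equation}\label{eq:dp}
\tr[\Lambda\sigma_f]\le e^{\eps}\,\tr[\Lambda\sigma_a]+\delta .
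\end{equation}
\end{enumerate}
It is \emph{support consistent} if also $\supp\sigma_f=\supp\sigma_a$ for all neighbors $f,a$.
\end{definition}

The cost of approximate privacy is expressed through
\[
g:=\frac{e^{nk\eps}-1}{e^{\eps}-1}\,\delta=\delta\sum_{j=0}^{nk-1}e^{j\eps},
\]
which is $g_{n(|\cZ|-1)}(\eps,\delta)$ in \cite{DWH}. All we need about it is that
\begin{equation}\label{eq:g}
k\delta/\eps\le nk\delta\le g\qquad\text{when }\eps\ge1/n .
\end{equation}

\section{Stability Guarantees for Differentially Private Quantum Learning}\label{sec:main}

\subsection{Privacy Implies Stability: A Counting Argument}

\begin{theorem}[{\cite[Theorem~4]{DWH}}]\label{thm:main}
Let $\eps\in[1/n,1)$ and $g<1$, and let $\cN$ be $1$-neighbor $(\eps,\delta)$-DP and support consistent. There is a constant $m\in(0,1]$ such that, for every $P_S$,
\begin{equation}\label{eq:main}
I[S;WB']\le(|\cZ|-1)\ln(ne\eps)+\ln\frac1{1-g}+\frac2m\,g .
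\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Privacy enters only through the next lemma. Define
\begin{equation}\label{eq:K}
\omega:=\frac1{|T^n|}\sum_{a\in T^n}\sigma_a,
\qquad
K(p):=d\,\bigl[n(\eps+\delta/p)\bigr]^{k}\quad(0<p\le1).
\end{equation}

\begin{lemma}\label{lem:count}
Let $\cN$ be $1$-neighbor $(\eps,\delta)$-DP with $\eps\ge1/n$. For every type $f$ and every test $\Lambda$ with $p:=\tr[\Lambda\sigma_f]>0$,
\[
\tr[\Lambda\omega]\ge p/K(p).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

The reason is that each step away from $f$ lowers the guaranteed acceptance probability by $\eps p+\delta$, while at least $\binom{r+k}{k}$ types lie within $r$ steps. Under support consistency, a rank-one test in the common support has $p\ge m$, where $m$ is the least nonzero eigenvalue of the outputs. The lemma then says that $\sigma_f\preceq K(m)\omega$, so the information is at most $\ln K(m)$.

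\subsection{A Mechanism-Independent Constant}

The eigenvalue can be eliminated by averaging $\ln K$ over $(0,1]$ instead of evaluating it at $m$.

\begin{theorem}\label{thm:uniform}
Let $\cN$ be $1$-neighbor $(\eps,\delta)$-DP with $\eps\ge1/n$. For every $P_S$,
\begin{equation}\label{eq:uniform}
I[S;WB']\le(|\cZ|-1)\ln\bigl(ne(\eps+2\delta)\bigr)\le(|\cZ|-1)\ln(ne\eps)+2g .
\end{equation}
In particular, Theorem~\ref{thm:main} holds with $m=1$, and hence with every $m\in(0,1]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:uniform}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:uniform} assumes neither support consistency nor $g<1$, and its proof does not use Theorem~\ref{thm:main}. The condition $g<1$ forces $\delta$ to be exponentially small in $nk\eps$. By contrast, the first bound in \eqref{eq:uniform} exceeds its value at $\delta=0$ by at most $k\ln3$ for all $\delta\le\eps$.
\end{remark}

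\section{Conclusion}

The uniform mixture over all types is already a good enough reference state for the privacy-to-stability theorem. A single inequality for tests against this mixture gives the theorem of \cite{DWH}. In integrated form, it shows that approximate privacy only changes $\eps$ to $\eps+2\delta$ in the bound, whatever the dimension or spectrum of the outputs.

\begin{thebibliography}{99}
\bibitem{XR} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.
\bibitem{ZY} L.~Zhou and M.~Ying, ``Differential privacy in quantum computation,'' in \emph{Proc. IEEE CSF}, 2017.
\bibitem{RGBS} B.~Rodr\'iguez-G\'alvez, G.~Bassi, and M.~Skoglund, ``Upper bounds on the generalization error of private algorithms for discrete data,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021; arXiv:2005.05889.
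\bibitem{LSWG} Y.~Liu, C.~H.~M. Shiu, L.~Wang, and D.~G\"und\"uz, ``On the generalization error of differentially private algorithms via typicality,'' arXiv:2601.08386, 2026.
\bibitem{DWH} A.~Dasgupta, N.~A. Warsi, and M.~Hayashi, ``Privacy implies stability: Information-theoretic generalization bounds for quantum learning,'' arXiv:2602.01177, 2026.
\bibitem{HT} M.~Hardt and K.~Talwar, ``On the geometry of differential privacy,'' in \emph{Proc. STOC}, 2010.
\bibitem{Aud} K.~M.~R. Audenaert, ``Quantum skew divergence,'' \emph{J. Math. Phys.}, vol.~55, 2014; arXiv:1304.5935.
\bibitem{BT} S.~Beigi and M.~Tomamichel, ``Lower bounds on error exponents via a new quantum decoder,'' arXiv:2310.09014, 2023.
\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Tom} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources}. Springer, 2016.
\bibitem{AE} K.~M.~R. Audenaert and J.~Eisert, ``Continuity bounds on the quantum relative entropy,'' \emph{J. Math. Phys.}, vol.~46, 2005; arXiv:quant-ph/0503218.
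\bibitem{Fre} P.~E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol.~7, 1102, 2023.
\bibitem{RLD} B.~Regula, L.~Lami, and N.~Datta, ``Tight relations and equivalences between smooth relative entropies,'' arXiv:2501.12447, 2025.
\bibitem{YG} G.~Yoeli and G.~Gour, ``A half-page proof of Frenkel's integral formula,'' arXiv:2612.06196, 2026.
\end{thebibliography}

\appendices

\section*{Organization of the Appendix}

Appendix~\ref{app:first} contains the whole proof of Theorem~\ref{thm:main}. Appendix~\ref{app:uniform} replaces its last step by an integration and obtains $m=1$. Appendix~\ref{app:comp} discusses earlier arguments and is not used in the proofs.

\section{Proofs of Lemma~\ref{lem:count} and Theorem~\ref{thm:main}}\label{app:first}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Put $t=1/(\eps+\delta/p)$, so that $0<t\le n$.

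(\textbf{Step 1}) Suppose $\tr[\Lambda\sigma_a]\ge b$ for some real $b\le p$. By \eqref{eq:dp}, every neighbor $a'$ of $a$ satisfies
\[
\tr[\Lambda\sigma_{a'}]\ge e^{-\eps}(b-\delta)\ge b-(1-e^{-\eps})p-\delta\ge b-p/t .
\]
Start at $f$ with $b=p$ and follow a shortest path. Since probabilities are nonnegative,
\begin{equation}\label{eq:cone}
\tr[\Lambda\sigma_a]\ge\frac pt\,\bigl(t-\Delta(f,a)\bigr)_+\qquad\text{for all }a\in T^n .
\end{equation}

(\textbf{Step 2}) For $0\le r\le n$, fix $r$ positions in a dataset of type $f$ and refill them arbitrarily. This produces $\binom{r+k}{k}$ distinct types within distance $r$ of $f$. Hence, for every integer $x\in[0,n]$,
\begin{align*}
\sum_{a\in T^n}\bigl(x-\Delta(f,a)\bigr)_+
&=\sum_{r=0}^{x-1}\#\{a:\Delta(f,a)\le r\}\\
&\ge\sum_{r=0}^{x-1}\binom{r+k}{k}
=\frac xd\binom{x+k}{k}
\ge\frac xd\Bigl(\frac xn\Bigr)^{k}|T^n| .
\end{align*}
The last inequality uses $\frac{x+i}{n+i}\ge\frac xn$ for $i=1,\dots,k$. The leftmost expression is affine in $x$ between consecutive integers, and the rightmost is convex. So the inequality between them holds for all real $x\in[0,n]$. Taking $x=t$ and averaging \eqref{eq:cone} over $a$ gives
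\[
\tr[\Lambda\omega]\ge\frac pd\Bigl(\frac tn\Bigr)^k=\frac p{K(p)} .\tag*{$\blacksquare$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Any two types are joined by a path of neighbors, so all the $\sigma_f$ have the same support. Restrict to it, and let $m\in(0,1]$ be the least eigenvalue of any $\sigma_f$. Every unit vector $v$ has $\langle v|\sigma_f|v\rangle\ge m$, and $K$ is nonincreasing. Lemma~\ref{lem:count}, applied to the tests $|v\rangle\langle v|$, therefore gives $\sigma_f\preceq K(m)\,\omega$. Thus
\[
I[S;WB']\overset{(a)}{\le}\ln K(m)
=\ln d+k\ln(n\eps)+k\ln\Bigl(1+\frac{\delta}{m\eps}\Bigr)
\overset{(b)}{\le}k\ln(ne\eps)+\frac gm ,
\]
where $(a)$ uses \eqref{eq:mono} and \eqref{eq:radius}, and $(b)$ uses $\ln d\le k$, $\ln(1+y)\le y$ and \eqref{eq:g}. This implies \eqref{eq:main}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

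Fix a type $f$ and write $\rho=\sigma_f$. Restrict to $\supp\omega$, which contains $\supp\rho$, so that $\omega\succ0$.

(\textbf{Step 1}) For $u\ge0$ let $A_u=\omega+u\rho$, and for $u>0$ let
\[
\Lambda_u=u\,\frac{\mathrm d}{\mathrm du}\ln A_u,\qquad p_u=\tr[\Lambda_u\rho].
\]
As $u$ grows, $A_u$ increases and $A_u/u$ decreases. By operator monotonicity, $\ln A_u$ increases and $\ln A_u-(\ln u)\bbI$ decreases. Hence $0\preceq\Lambda_u\preceq\bbI$.

Differentiating $\tr[e^{\ln A_u}]=1+u$ gives $\tr[A_u\Lambda_u]=u$, that is, $\tr[\Lambda_u\omega]=u(1-p_u)$. So whenever $0<x<p_u$, Lemma~\ref{lem:count} yields
\[
u(1-x)\ge u(1-p_u)\ge\frac{p_u}{K(p_u)}\ge\frac x{K(x)} .
\]
With $\varphi(x):=\dfrac{x}{(1-x)K(x)}$, it follows that
\begin{equation}\label{eq:pu}
p_u\le\int_0^1\mathbf 1\{\varphi(x)\le u\}\,\mathrm dx .
\end{equation}

(\textbf{Step 2}) For $U\ge1$,
\[
D(\rho\|\omega)\overset{(a)}{\le}\tr[\rho(\ln A_U-\ln A_0)]-\ln U
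=\int_0^Up_u\,\frac{\mathrm du}{u}-\ln U
\overset{(b)}{\le}-\int_0^1\ln\min\{\varphi(x),U\}\,\mathrm dx .
\]
Here $(a)$ is \eqref{eq:mono} for $\rho\preceq A_U/U$, and $(b)$ follows by inserting \eqref{eq:pu} and integrating over $u$ first. Let $U\to\infty$; the integrand is dominated by the integrable function $|\ln\varphi|$. Since $\int_0^1\ln x\,\mathrm dx=\int_0^1\ln(1-x)\,\mathrm dx=-1$, we obtain
\[
D(\rho\|\omega)\le\int_0^1\ln K(x)\,\mathrm dx
=\ln d+k\ln(ne)+k\int_0^1\ln(\eps x+\delta)\,\mathrm dx .
\]
By concavity, the last integral is at most $\ln(\eps/2+\delta)$. Also $d\le2^k$. Therefore $D(\sigma_f\|\omega)\le k\ln\bigl(ne(\eps+2\delta)\bigr)$ for every $f$, and \eqref{eq:radius} gives the first inequality in \eqref{eq:uniform}. The second holds because $k\ln(1+2\delta/\eps)\le2k\delta/\eps\le2g$ by \eqref{eq:g}.\hfill$\blacksquare$

\section{Comparison with Prior Work}\label{app:comp}

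\subsection{Comparison with the Proof of \cite[Theorem~4]{DWH}}

Both proofs start from \eqref{eq:radius} and iterate the privacy condition along paths. The proof in \cite{DWH} also has to
\begin{itemize}
\item construct a grid of representative types, bound its covering radius and optimize its size;
\item prove a mixture inequality and a triangle-type inequality for the relative entropy;
\item produce a smoothed output state from \cite[Lemma~6.9]{Tom};
\item control the smoothing error by a reverse Pinsker inequality.
\end{itemize}
Here the first item becomes one binomial sum and the second becomes \eqref{eq:mono}. The last two, which that proof imports without deriving them, are not needed. There is also no integer grid size to choose, so it does not matter whether $n\eps$ is an integer.

The constant $m$ enters \cite{DWH} through the reverse Pinsker step and is not specified there. No such inequality holds with a constant independent of the states. In the usual form \cite{AE}, the constant is the least eigenvalue of the second argument, which in \cite{DWH} is the smoothed state. This need not equal the eigenvalue used in Appendix~\ref{app:main}. Theorem~\ref{thm:uniform} makes the difference immaterial, as it gives \eqref{eq:main} for all $m\in(0,1]$ at once.

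\subsection{Comparison with the Classical Bounds of \cite{RGBS} and \cite{LSWG}}

For $\delta=0$ the function $K$ is constant, and either argument above gives $I[S;WB']\le k\ln(n\eps)+\ln d$ for $\eps\ge1/n$. This is below the bound $k\ln(1+en\eps)$ of \cite[Proposition~2]{RGBS}. Both papers also give refinements for large alphabets and for i.i.d.\ data, which we do not claim to recover.

\subsection{Comparison with Integral Representations of the Relative Entropy}

Audenaert \cite{Aud} bounds the skew divergence by the trace distance by integrating, along a line of mixtures, an estimate based on $0\preceq\Lambda_u\preceq\bbI$. Appendix~\ref{app:uniform} follows that plan, with Lemma~\ref{lem:count} in place of the trace-distance estimate. That binary tests determine the relative entropy exactly is due to Frenkel \cite{Fre}. See \cite{RLD} for a form of his formula integrated over a smoothing parameter, and \cite{YG} for a short proof. The one-sided estimate needed here does not use these formulas.

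\end{document}
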